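# Optimal Last-Iterate Rates in Regret Minimization via Anchored Reward Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reward Transformation (RT) framework makes the current strategy of a regret minimizer converge by replacing a zero-sum game with a sequence of regularized games. Ren et al. (2025) state asymptotic last-iterate convergence for RT Regret Matching and RT Counterfactual Regret Minimization, assuming that every regularized game is solved exactly. We remove this assumption and obtain rates by changing the reference strategy, the stopping rule and the initial regrets.

In every two-player zero-sum extensive-form game with perfect recall, our method leaves each regularized game after a bounded number of iterations. Every iterate has exploitability $O(1/t)$, with no logarithmic factor and with a constant polynomial in the size of the game. The same iterates converge linearly to a single Nash equilibrium, and the iteration count is linear in the condition number. Both dependences are optimal for the RT framework, even if exact solutions are free. The result covers regret matching, regret matching+ and discounted regret matching. It needs no perturbation of the strategy space and no assumption on the equilibria.

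## 1 Introduction

Regret Matching (RM) (Hart and Mas-Colell, 2000) and Counterfactual Regret Minimization (CFR) (Zinkevich et al., 2007) are standard methods for solving zero-sum Normal-Form Games (NFGs) and Extensive-Form Games (EFGs). Their classical guarantees concern the average strategy. Averaging is inconvenient under function approximation, so one would like the current strategy to converge.

The RT framework (Perolat et al., 2021; Meng et al., 2023) adds a term that pulls each player toward a reference strategy. It runs a regret minimizer on the resulting strongly convex-concave problem (SCCP), moves the reference, and repeats.

Ren et al. (2025) study this scheme for RM, RM+ and discounted RM (DRM), and call the resulting families RTRMs and RTCFRs. Their theorems give an $O(1/\sqrt T)$ best-iterate bound inside one SCCP and asymptotic convergence to a Nash equilibrium (NE). The latter rests on their Assumption 1, which says that each SCCP ends exactly at its saddle point. They also argue for a linear rate by requiring each new reference to halve the exploitability, but they do not bound the time a halving takes.

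This paper proves rates for all iterates, without that assumption. The contributions are as follows.

- We bound the work inside an SCCP in terms of the *relative* accuracy alone, for all three local rules (Theorem 3). The bound does not depend on reach probabilities, which may be zero.
- We identify two obstacles in the existing scheme. Taking the last saddle point as the reference gives at best $1/\sqrt n$ after $n$ exact SCCPs (Proposition 4). Carrying regrets over can freeze the strategy in an EFG for arbitrarily long (Proposition 5).
- We give an anchored scheme whose SCCPs have bounded length $T$. It has exploitability $O(\min\{1/t,\,2^{-t/(\kappa T)}\})$ at every iteration $t$, where $\kappa$ is a condition number that the algorithm need not know (Theorem 9).
- We show that the order $1/t$ and the linear dependence on $\kappa$ are optimal among exact RT schemes whose references are convex combinations of earlier strategies (Proposition 4).

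Section 2 discusses related work and Section 3 fixes notation. Section 4 analyzes one SCCP and proves the lower bounds. Section 5 develops the anchored scheme, Section 6 proves the main theorem, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Average-Iterate Convergence

CFR, CFR+ (Tammelin, 2014) and discounted CFR (Brown and Sandholm, 2019) have $O(1/\sqrt t)$ guarantees for the average strategy. Scale-invariant predictive variants attain $O(1/t)$ in matrix games (Zhang et al., 2025). Cai et al. (2025b) convert such guarantees into last-iterate ones by letting the players play the running average. Here the strategy played is always the normalized positive part of the current regret vector.

### 2.2 Last-Iterate Convergence

Methods that project onto the strategy polytope attain linear rates (Wei et al., 2021; Lee et al., 2021) and the rate $O(1/t)$ (Cai and Zheng, 2023). Abe et al. (2025) obtain $\tilde O(1/t)$ for projected gradient steps with a payoff perturbation of RT type.

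Less is known for regret matching. In matrix games, Cai et al. (2025a) prove linear rates for restarted extragradient and smooth predictive RM+. Nguyen et al. (2026) prove convergence of alternating predictive variants to a single equilibrium. Li and Huang (2026) prove linear rates for a scale-invariant variant, under strict complementarity and a condition on the limiting step size.

In EFGs, Meng et al. (2023) prove that CFR+ converges in a regularized game in which all action probabilities are bounded away from zero. Zhang et al. (2025) and Sullins and Kash (2026) obtain $O(1/\sqrt t)$ best-iterate bounds when some equilibrium has full reach. None of these regret-matching results gives a last-iterate rate in general EFGs.

We use several known ideas.

- Anchoring is due to Halpern (1967). Diakonikolas (2020) analyzes it with inexact subproblems, at the cost of a logarithmic factor.
- The prediction and the potential in Lemma 6 adapt the fast extragradient method of Lee and Kim (2021). The stopping test is a relative-error criterion in the sense of Solodov and Svaiter (1999).
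- Restarting under an error bound appears in Gilpin et al. (2012) and, for Halpern's iteration, in Lu and Yang (2024).
- Comparing the regret vector with a multiple of an equilibrium appears in Meng et al. (2023) and Cai et al. (2025a). The one-step improvement property of RM is due to Burch et al. (2019).
- Brown and Sandholm (2016) warm start CFR from a strategy by a different construction.

The main new ingredients are Theorem 3 and Lemma 7. Together they show that CFR meets a relative-error criterion in bounded time.

## 3 Preliminaries

### 3.1 Basic Notation

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the positive part. Inequalities between vectors are coordinatewise.

### 3.2 Normal-Form and Extensive-Form Games

Fix a finite two-player zero-sum EFG with perfect recall. An NFG is the case of one information set per player. Let $d\ge2$ be the total number of nonempty sequences $Ia$ of the two players. Vectors in $\mathbb R^d$ are indexed by these sequences, and $x_I$ is the block of $x$ at information set $I$. The parent sequence of $I$ is $pI$, and $C(I,a)=\{J:pJ=Ia\}$.

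For a behavior profile $\sigma$ and $\tau\ge0$, define $x=x^\tau(\sigma)$ from the root down by
$$x(\emptyset)=1,\qquad x_I=(x(pI)+\tau)\,\sigma_I .$$
Let $\mathcal Q^\tau$ be the set of these vectors. Then $q(\sigma)=x^0(\sigma)$ is the sequence-form profile, and $\mathcal Q=\mathcal Q^0\subseteq[0,1]^d$ is the strategy polytope. Positive $\tau$ will be used only to weight regrets. Each coordinate of $x^\tau(\sigma)-q(\sigma)$ lies in $[0,d\tau]$.

Let $U$ be the sequence-form utility matrix of player 1, and let $L$ be an upper bound on its spectral norm. The loss operator $F(q)=(-Uq_2,\,U^\top q_1)$, restricted to nonempty sequences, is an affine map on $\mathbb R^d$. It is monotone and $L$-Lipschitz, and $\|F\|\le2L\sqrt d$ on $\mathcal Q$. The exploitability is
$$\epsilon(q)=\max_{q'\in\mathcal Q}\langle F(q),q-q'\rangle .$$

Let $\mathcal Q^*$ be the set of NEs. By the error bound for bilinear games on polytopes (Gilpin et al., 2012; Wei et al., 2021), there is $\gamma>0$ such that
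$$\epsilon(q)\ge\gamma\operatorname{dist}(q,\mathcal Q^*)\qquad\text{for all }q\in\mathcal Q. \tag{1}$$

Call $\zeta$ a *residual* of $q\in\mathcal Q$ if $\langle F(q)-\zeta,q'-q\rangle\ge0$ for all $q'\in\mathcal Q$. The vector $F(q)$ is always a residual of $q$, and $0$ is a residual exactly at the NEs. If $\zeta,\zeta'$ are residuals of $q,q'$, the definition and monotonicity give
$$\epsilon(q)\le\sqrt d\,\|\zeta\|,\qquad\langle\zeta-\zeta',q-q'\rangle\ge0. \tag{2}$$

### 3.3 Regret Matching and Counterfactual Regret Minimization

For a loss vector $g$, the counterfactual losses, values and regrets of $\sigma$ are
$$v_\sigma[g](Ia)=g(Ia)+\sum_{J\in C(I,a)}V_\sigma[g](J),\qquad V_\sigma[g](I)=\langle\sigma_I,v_\sigma[g]_I\rangle,$$
$$r_\sigma[g](Ia)=V_\sigma[g](I)-v_\sigma[g](Ia).$$
The *active regret* $\tilde r_\sigma[g]$ equals $r_\sigma[g]$ on actions with $\sigma(I,a)>0$ and equals $[r_\sigma[g]]_+$ on the others.

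A *potential vector* is a vector of the form $h(Ia)=\phi(I)-\sum_{J\in C(I,a)}\phi(J)$. The next lemma collects standard identities and is proved in Appendix A.

**Lemma 1.**

(a) Each $v_\sigma[g](Ia)$ and $V_\sigma[g](I)$ is linear in $g$ with coefficients in $[0,1]$. Hence $\|r_\sigma[g]\|_\infty\le\|g\|_1$ and $\|r_\sigma[g]\|\le d\|g\|$. Also $\langle r_\sigma[g]_I,\sigma_I\rangle=0$.

(b) If $h$ is a potential vector, then $v_\sigma[h](Ia)=\phi(I)$ and $r_\sigma[h]=0$ for every $\sigma$. The vector $g+r_\sigma[g]$ is a potential vector, and
$$V_\sigma[g]-V_{\sigma'}[g]=V_{\sigma'}\big[r_\sigma[g]\big]\quad\text{for every }\sigma'.$$

(c) For $x=x^\tau(\sigma)$ and $x'\in\mathcal Q^\tau$,
$$\langle g,x-x'\rangle=\langle r_\sigma[g],x'\rangle\le\langle\tilde r_\sigma[g],x'-x\rangle .$$

We treat the local rules together. Given a loss operator $\ell$ and initial regrets $R^1\ge0$, all information sets update simultaneously:
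$$\theta^j=[R^j]_+,\qquad\sigma^j_I=\frac{\theta^j_I}{\|\theta^j_I\|_1},\qquad q^j=q(\sigma^j),\qquad r^j=r_{\sigma^j}[\ell(q^j)],$$
$$R^{j+1}=\theta^j-\lambda_j[-R^j]_++\omega_jr^j,\qquad\lambda_j\in[0,1],\quad\omega_j\in[1,\Omega]. \tag{3}$$
RM has $\lambda_j=\omega_j=1$. RM+ has $\lambda_j=0$ and $\omega_j=1$.

DRM multiplies positive regrets by $a_j=j^\alpha/(j^\alpha+1)$ and negative regrets by $b_j=j^\beta/(j^\beta+1)$ after step $j$. Dividing its regrets by the accumulated positive discount leaves the strategies unchanged. The result is (3) with $\omega_j=\prod_{i<j}a_i^{-1}$ and $\lambda_{j+1}=b_j/a_j$. Thus every $\alpha>1$ and $\beta\le\alpha$ is covered, with $\Omega=\prod_{i\ge1}(1+i^{-\alpha})$. This includes the choice $(\alpha,\beta)=(2,0)$ of Ren et al.

### 3.4 Reward Transformation Framework

Fix an RT weight $\mu>0$, and put $\Lambda=L+\mu$ and $\nu=\Lambda/\mu$. The SCCP with reference $q^r$ has loss operator
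$$\ell(q)=F(q)+\mu(q-q^r). \tag{4}$$
This operator is $\mu$-strongly monotone and $\Lambda$-Lipschitz. The saddle point is the unique $q^\circ\in\mathcal Q$ with $\langle\ell(q^\circ),q-q^\circ\rangle\ge0$ for all $q\in\mathcal Q$. Within an SCCP we write $\ell^\circ=\ell(q^\circ)$ and $\tilde r(\sigma)=\tilde r_\sigma[\ell(q(\sigma))]$.

In an NFG, (3) with (4) is the RTRMs update. In an EFG, (4) is the sequence-form RT-term of Meng et al. (2023). Ren et al. instead add the local term $\mu(\sigma_I-\sigma^r_I)$ to each counterfactual loss.

## 4 Convergence Analysis in the RT Framework

### 4.1 Convergence within One SCCP

The active regret is computed by CFR anyway, and it certifies progress in both the SCCP and the original game.

**Lemma 2.** Let $q=q(\sigma)$. Then

(a) $\langle r_\sigma[\ell(q)],q^\circ\rangle\ge\mu\|q-q^\circ\|^2$ and $\mu\|q-q^\circ\|\le\|\tilde r(\sigma)\|$;

(b) $-\tilde r(\sigma)-\mu(q-q^r)$ is a residual of $q$.

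*Proof.* Strong monotonicity gives $\langle\ell(q),q-q^\circ\rangle\ge\mu\|q-q^\circ\|^2$. Apply Lemma 1(c) with $\tau=0$ and $g=\ell(q)$. Taking $x'=q^\circ$ gives (a), and letting $x'$ range over $\mathcal Q$ gives (b). ∎

We weight the initial regrets by the player's own reach probability, with a floor equal to the current error. Set
$$M_0=1000\,d^8\,\Omega^2\Lambda^2/\mu .$$

**Theorem 3 (Relative accuracy in one SCCP).** Let $\sigma^1$ be any profile with $\tau=\|\tilde r(\sigma^1)\|/\mu>0$, and let $M\ge M_0$. Run (3) from $R^1=Mx^\tau(\sigma^1)$. Then for every $t\ge1$,
$$\sum_{j=1}^t\|q^j-q^\circ\|^2\le d^4M\tau^2/\mu, \tag{5}$$
$$\sum_{j=2}^{t+1}\|\tilde r(\sigma^j)\|\le6d^5M\tau\sqrt t. \tag{6}$$

The proof is in Appendix B. By (5), the last iterate converges to $q^\circ$. By (6), the time needed to reduce the active regret by a given factor does not depend on how small it already is.

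### 4.2 Bottlenecks of the RT Framework

The first bottleneck is the choice of reference. For $h\in(0,1]$, let $G_h$ be matching pennies with payoffs $\pm\mu h/2$. In this game $d=4$, $L=\mu h\le\mu$ and $\gamma=\mu h/\sqrt2$.

**Proposition 4.** Start $G_h$ with player 1 pure and player 2 uniform, and solve every SCCP exactly. Suppose that either

(a) each reference is the previous strategy, and $n\le1/h^2$; or

(b) each reference is any convex combination of the initial strategy and the earlier saddle points, and $n\le1/(2h)$.

Then the $n$-th saddle point has exploitability at least $\mu h/4$, and its distance to the NE is at least half the initial distance.

Taking $h=1/\sqrt n$ in (a), the usual scheme has worst-case exploitability at least $\mu/(4\sqrt n)$, even under the exactness assumption. It also needs on the order of $(\mu/\gamma)^2$ SCCPs to halve the distance. Taking $h=1/(2n)$ in (b), no rule of that kind guarantees exploitability below $\mu/(8n)$. Every such rule needs on the order of $\mu/\gamma$ SCCPs to halve the distance.

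The second bottleneck is the regret accumulated at information sets that the player no longer reaches.

**Proposition 5.** There is an EFG with the following property. For all $m\ge2\mu$ and $0<\varepsilon\le\min\{1,m/2\}$, there is a state of exploitability $\varepsilon$, with $\|\theta_I\|_1=m$ for all $I$, from which RTCFR+ leaves the sequence-form profile unchanged for at least $m/(2\varepsilon)$ iterations. Here regrets are carried over, and the reference is set to the current profile initially and at arbitrary later times. The statement holds for both the local and the sequence-form RT-term.

With regrets carried over, the time to halve the exploitability is therefore unbounded over a bounded set of states. Both propositions are proved in Appendix C.

## 5 Anchored RT Framework

### 5.1 Anchored Reference Strategy

We group the SCCPs into *phases*. A phase starts from an anchor $q_0$ with a residual $\zeta_0$ of norm $\eta>0$. Suppose that $k\ge0$ SCCPs of the phase have produced $q_k$ and its residual $\zeta_k$. The next reference, and a prediction of the next saddle point, are
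$$q^r_k=\frac{q_0+kq_k}{k+1},\qquad\hat q_k=q^r_k-\frac{k}{k+1}\cdot\frac{\zeta_k}{\mu}. \tag{7}$$
The SCCP ends at the first profile $\sigma$ with
$$\|\tilde r(\sigma)\|\le\tfrac\mu2\,\|q(\sigma)-\hat q_k\|. \tag{8}$$
We then set
$$q_{k+1}=q(\sigma),\qquad\zeta_{k+1}=-\tilde r(\sigma)-\mu(q_{k+1}-q^r_k). \tag{9}$$
The computable test (8) takes the place of the exactness assumption.

**Lemma 6.** Let $D=\operatorname{dist}(q_0,\mathcal Q^*)$, and let $q_k^\circ$ be the saddle point for the reference $q_k^r$. Then $\|\zeta_k\|\le2\mu D/k$ for $k\ge1$. Moreover, for $k\ge0$,
$$\mu\|q_k-q_0\|\le18k\eta,\qquad\mu\|q_k^\circ-q^r_k\|\le42\eta,\qquad\mu\|q_k^\circ-\hat q_k\|\le48\eta .$$

The proof is in Appendix D.

### 5.2 Warm Start of the Regrets

Test (8) asks for an error smaller than the error of the prediction. To meet it in bounded time, CFR must start with an active regret comparable to that error. Normalizing $\hat q$ is not enough, because $\hat q$ says little about good play at rarely reached information sets. We use one bottom-up pass instead.

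**WarmStart($\hat q$).** Visit the information sets from the leaves up. At $I$, compute $v=v_\sigma[\ell(\hat q)]_I$ from the strategies already chosen below $I$. *Keep* the actions $a$ with
$$\mu\,\hat q(Ia)>v(a)-\min_{a'}v(a').$$
Let $\sigma_I$ be proportional to $\hat q_I$ on the kept actions and zero elsewhere. If no action is kept, let $\sigma_I$ play a minimizer of $v$.

**Lemma 7.** For any $\hat q\in\mathbb R^d$, the profile $\sigma=\text{WarmStart}(\hat q)$ satisfies
$$\|\tilde r(\sigma)\|\le11d^4\nu^2\mu\,\|\hat q-q^\circ\|.$$

The proof is in Appendix E. Define
$$T=(200\,d^9\nu^2M/\mu)^2 .$$

**Corollary 8.** Let $\sigma^1=\text{WarmStart}(\hat q)$ and $\delta=\|\hat q-q^\circ\|$. Run (3) as in Theorem 3 until (8) holds. Then at most $T$ profiles are generated, including $\sigma^1$, and each satisfies $\|\tilde r(\sigma^j)\|\le\mu T\delta/3$.

*Proof.* If $\tau=0$, then $\sigma^1$ passes the test. Otherwise $0<\tau\le11d^4\nu^2\delta$ by Lemma 7.

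Any profile with $\|\tilde r(\sigma)\|\le\mu\delta/3$ passes the test, since Lemma 2(a) gives $\|q(\sigma)-\hat q\|\ge2\delta/3$. By (6),
$$\min_{2\le j\le t+1}\|\tilde r(\sigma^j)\|\le66d^9\nu^2M\delta/\sqrt t .$$
This is at most $\mu\delta/3$ for $t=\lceil(198d^9\nu^2M/\mu)^2\rceil$, and this $t$ satisfies $t+1\le T$.

Finally, (6) and $\|\tilde r(\sigma^1)\|=\mu\tau$ bound every generated active regret by $6d^5M\tau\sqrt T\le\mu T\delta/3$. ∎

## 6 Last-Iterate Convergence of Anchored RTCFRs

Algorithm 1 combines these steps and starts a new phase whenever the residual has halved. Anchored RTRMs are the special case of an NFG.

> **Algorithm 1: Anchored RTCFRs**
>
> **Input:** $\mu>0$, $M\ge M_0$, any $q_0\in\mathcal Q$, and a local rule of the form (3).
>
> Set $\zeta_0\gets F(q_0)$ and $k\gets0$. While $\zeta_k\ne0$, repeat:
>
> 1. Define $q^r_k$ and $\hat q_k$ by (7), and $\ell$ by (4).
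> 2. Set $\sigma\gets\text{WarmStart}(\hat q_k)$, $\tau\gets\|\tilde r(\sigma)\|/\mu$ and $R\gets Mx^\tau(\sigma)$.
> 3. While (8) fails, update $R$ and $\sigma$ by (3).
> 4. Define $q_{k+1}$ and $\zeta_{k+1}$ by (9), and set $k\gets k+1$.
> 5. If $\|\zeta_k\|\le\|\zeta_0\|/2$, set $(q_0,\zeta_0)\gets(q_k,\zeta_k)$ and $k\gets0$.

Let $\sigma^{(1)},\sigma^{(2)},\dots$ list *all* profiles generated in steps 2 and 3, and let $q^{(t)}=q(\sigma^{(t)})$. Each profile costs at most two evaluations of $F$ and $O(d)$ further operations. If the algorithm stops, it has found an exact NE.

**Theorem 9 (Last-iterate rates).** Consider any two-player zero-sum EFG with perfect recall and any $\mu>0$. Let the local rule be RM, RM+, or DRM with $\alpha>1$ and $\beta\le\alpha$. Put $\kappa=1+4\sqrt d\,\mu/\gamma$. Then Algorithm 1 has the following properties.

(i) Every SCCP lasts at most $T$ iterations. For $M=M_0$, the number $T$ is polynomial in $d$, $\Omega$ and $1+L/\mu$.

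(ii) Every iterate satisfies
$$\epsilon(q^{(t)})\le\min\left\{\frac{264\,d\Lambda T^2}{t},\ \ 132\,dLT\cdot2^{-t/(\kappa T)}\right\}.$$
The same quantity bounds the counterfactual regret $r_{\sigma^{(t)}}[F(q^{(t)})](Ia)$ of every action at every information set.

(iii) There is a single NE $q^\infty$ such that every iterate satisfies
$$\|q^{(t)}-q^\infty\|\le216\sqrt d\,(T+\kappa)\,\frac L\mu\cdot2^{-t/(\kappa T)} .$$

*Proof.* Part (i) is Corollary 8. Number the phases $i=0,1,\dots$, and let $\eta_i$ be the norm of the residual at the anchor of phase $i$. Then $\eta_0\le2L\sqrt d$ and $\eta_{i+1}\le\eta_i/2$.

*Iterates within a phase.* Let $\sigma$ be generated in phase $i$ with reference $q^r$, and let $q=q(\sigma)$. Corollary 8, Lemma 6 and Lemma 2(a) give
$$\|\tilde r(\sigma)\|\le16T\eta_i,\qquad\mu\|q-q^r\|\le\|\tilde r(\sigma)\|+42\eta_i\le17T\eta_i. \tag{10}$$
By Lemma 2(b) and (2), $\epsilon(q)\le33\sqrt d\,T\eta_i$. We also have
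$$r_\sigma[F(q)]\le\tilde r(\sigma)-\mu\,r_\sigma[q-q^r].$$
By Lemma 1(a), each coordinate of the right side is at most $33\sqrt d\,T\eta_i$ as well.

*Length of a phase.* By Lemma 6, phase $i$ contains at most $1+4\mu D_i/\eta_i$ SCCPs, where $D_i$ is the distance from its anchor to $\mathcal Q^*$. Suppose iterate $t$ lies in phase $i$. Using $D_l\le\sqrt d$,
$$t\le T\sum_{l\le i}\frac{\eta_0+4\mu\sqrt d}{\eta_l}\le\frac{8\sqrt d\,\Lambda T}{\eta_i}.$$
By (1) and (2), we also have $D_l\le\sqrt d\,\eta_l/\gamma$. So each phase contains at most $\kappa$ SCCPs, and $t\le(i+1)\kappa T$. Therefore
$$\eta_i\le\min\left\{8\sqrt d\,\Lambda T/t,\ \ 4\sqrt d\,L\cdot2^{-t/(\kappa T)}\right\}, \tag{11}$$
which proves (ii).

*Convergence to a point.* By (10) and Lemma 6, every iterate of phase $i$ is within $18(T+\kappa)\eta_i/\mu$ of the anchor. This includes the next anchor. The anchors therefore converge to a point $q^\infty$, or end at one, and
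$$\|q^{(t)}-q^\infty\|\le54(T+\kappa)\eta_i/\mu .$$
The point $q^\infty$ is an NE by (2) and continuity of $\epsilon$. Now (11) gives (iii). ∎

Up to a factor that depends on neither $t$ nor $\gamma$, the number of *iterations* in Theorem 9 matches the number of *exact SCCP solutions* required by Proposition 4(b).

**Remark 10 (No knowledge of $L$).** Corollary 8 uses Theorem 3 only through (6), which can be checked during the run. Start with $M=\mu$. Whenever (6) fails, discard the offending iterate, double $M$, and repeat the current SCCP.

By Theorem 3 this happens at most $K=\lceil\log_2(M_0/\mu)\rceil$ times in the whole run, and $M\le2M_0$ throughout. Each attempt has at most $T$ iterates, where $T$ is evaluated at $M=2M_0$. Hence Theorem 9 holds for all remaining iterates with $T$ replaced by $(K+1)T$.

**Remark 11 (Monotone games).** The proofs use only that $F$ is monotone and $L$-Lipschitz on $\mathbb R^d$, with $\|F\|\le2L\sqrt d$ on $\mathcal Q$. The $O(1/t)$ bound therefore holds for any number of players with such a loss operator. The linear bounds hold whenever (1) does.

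## 7 Conclusion and Future Work

The RT framework does not need exact solutions of its regularized games. With an anchored reference and reach-weighted initial regrets, boundedly many RM, RM+ or DRM iterations per SCCP suffice. They give an $O(1/t)$ rate and a linear rate for the last iterate in every two-player zero-sum EFG with perfect recall.

The result has limits. It concerns Algorithm 1 with simultaneous updates, and it does not assert convergence of the unmodified algorithm of Ren et al. Optimality is meant in the sense of Proposition 4, not over all algorithms. The polynomial $T$ has high degree, and we make no empirical claims. Reducing this degree and treating alternating updates are natural next steps.

## Appendix A. Proof of Lemma 1 and Auxiliary Lemmas

**Proof of Lemma 1.** In (a), the coefficients are products of action probabilities. The coefficients of $r_\sigma[g](Ia)$ therefore lie in $[-1,1]$, which gives the norm bounds. Orthogonality is immediate from the definition.

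In (b), the identity $v_\sigma[h](Ia)=\phi(I)$ follows by induction from the leaves, and it implies $r_\sigma[h]=0$. By definition, $g+r_\sigma[g]$ is the potential vector of $\phi=V_\sigma[g]$. Applying $V_{\sigma'}$ to it gives the displayed identity.

For (c), a potential vector $h$ and any $x\in\mathcal Q^\tau$ satisfy
$$\langle h,x\rangle=\tau\sum_I\phi(I)+\sum_{I:\,pI=\emptyset}\phi(I).$$
So $\langle g+r_\sigma[g],x-x'\rangle=0$. It remains to note that $r_\sigma[g]\le\tilde r_\sigma[g]$, and that both vectors are orthogonal to $x^\tau(\sigma)$. ∎

**Lemma 12.** Let $u\ge0$ satisfy $u_I=\|u_I\|_1\sigma_I$ for all $I$. Let $x=x^\tau(\sigma)$ and $y\in\mathcal Q^\tau$. Then
$$\big|\|x_I\|_1-\|u_I\|_1\big|\le2\sqrt d\,\|u-y\|,\qquad\|x-y\|\le2d\,\|u-y\| .$$

*Proof.* The blocks $x_I$ and $u_I$ are nonnegative multiples of $\sigma_I$, and $\|x_I\|_1-\|y_I\|_1=x(pI)-y(pI)$. Hence
$$\|x_I-u_I\|_1=\big|\|x_I\|_1-\|u_I\|_1\big|\le|x(pI)-y(pI)|+\|u_I-y_I\|_1 ,$$
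$$\|x_I-y_I\|_1\le|x(pI)-y(pI)|+2\|u_I-y_I\|_1 .$$
By induction from the root, both left sides are at most $2\sum_J\|u_J-y_J\|_1$, where $J$ ranges over $I$ and its ancestors. This is at most $2\sqrt d\,\|u-y\|$. Summing squares over the $d$ coordinates gives the second bound. ∎

Now fix an SCCP. Let $\sigma^\circ$ be a pure profile obtained by backward induction on the fixed loss $\ell^\circ$, and put
$$s=-r_{\sigma^\circ}[\ell^\circ]\ge0,\qquad b(\sigma)=\max\{s(Ia):\sigma(I,a)>0\}.$$
We use three properties of $s$.

- It vanishes on the action chosen by $\sigma^\circ$ at each information set, so $V_{\sigma^\circ}[s]=0$.
- The vector $\ell^\circ-s$ is a potential vector, so $r_\sigma[\ell^\circ]=r_\sigma[s]$ for every $\sigma$.
- By Lemma 1(c), $\langle s,q^\circ\rangle=\langle\ell^\circ,q^\circ-q(\sigma^\circ)\rangle\le0$. So $s$ vanishes wherever $q^\circ$ is positive.

**Lemma 13.** For every $\sigma$, we have $\|\tilde r(\sigma)\|\le d^{3/2}b(\sigma)+d\Lambda\|q(\sigma)-q^\circ\|$.

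*Proof.* Write $s=s'+c$, where $s'$ is supported on the actions that $\sigma$ plays and $c\ge0$ on the others. Then $V_\sigma[c]=0$ and $r_\sigma[c]=-c$. With $q=q(\sigma)$,
$$r_\sigma[\ell(q)]=-c+r_\sigma[s'+\ell(q)-\ell^\circ].$$
Each coordinate of $\tilde r(\sigma)$ is thus bounded in absolute value by the corresponding coordinate of the last term. Apply Lemma 1(a) with $\|s'\|\le\sqrt d\,b(\sigma)$. ∎

## Appendix B. Proof of Theorem 3

Write
$$\Delta^j=\theta^{j+1}-\theta^j,\qquad N^j_I=\omega_j\langle r^j_I,\theta_I^{j+1}\rangle,\qquad N^j=\sum_IN_I^j,\qquad x^j=x^\tau(\sigma^j),$$
$$e^j=r_{\sigma^j}[\ell(q^j)-\ell^\circ],\qquad S_t=\sum_{j\le t}\|q^j-q^\circ\|^2,\qquad X_j=\frac{\|\theta^j-Mq^\circ\|}{M\tau}.$$
Lemma 1(a) gives $\|e^j\|\le d\Lambda\|q^j-q^\circ\|$. Lemma 2(a) gives $\|q^1-q^\circ\|\le\tau$, so $X_1\le d^{3/2}+1\le d^2$.

**Step 1: properties of the update.** By (3), $\Delta^j\ge\omega_jr^j$ on the support of $\theta^j$, and $\Delta^j\le\omega_jr^j$ on the support of $\theta^{j+1}$. Since $\langle r_I^j,\theta_I^j\rangle=0$, it follows that $\langle\Delta^j_I,\theta^j_I\rangle\ge0$ and $\langle\Delta^j_I,\theta^{j+1}_I\rangle\le N^j_I$. Hence
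$$\|\Delta^j_I\|^2\le N^j_I,\qquad0\le\|\theta^{j+1}_I\|^2-\|\theta^j_I\|^2\le2N^j_I. \tag{12}$$
In particular $\|\theta_I^j\|_1\ge\|\theta_I^1\|\ge M\tau/\sqrt d$, so the strategies are well defined.

We also have $R^{j+1}\ge R^j+\omega_jr^j$, and therefore
$$\theta^{t+1}-\theta^1\ge\sum_{j\le t}\omega_jr^j. \tag{13}$$
Expand $\|\theta^{t+1}-Mq^\circ\|^2-\|\theta^1-Mq^\circ\|^2$ and apply (12), (13) and Lemma 2(a). This gives
$$X_{t+1}^2+\frac{2\mu S_t}{M\tau^2}\le d^4+\frac{2}{M^2\tau^2}\sum_{j\le t}N^j. \tag{14}$$

**Step 2: proof of (5).** We show by induction on $t$ that $X_j\le2d^2$ for all $j\le t$ and that $S_{t-1}\le d^4M\tau^2/\mu$. The case $t=1$ is clear.

Assume the claim for $t$. Lemma 12, applied to $\mathcal Q$ with $u=\theta^t/M$ and $y=q^\circ$, gives $\|q^t-q^\circ\|\le4d^3\tau$. Since $M\ge M_0$, we obtain the preliminary bound
$$S_t\le4d^4M\tau^2/\mu .$$

Let $X=\max\{2d^2,X_{t+1}\}$ and $\Gamma=5dX$. For $j\le t+1$ we have $\|\theta^j/M-x^1\|\le2X\tau$. Lemma 12, applied to $\mathcal Q^\tau$ with $y=x^1$, gives
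$$\big|\|x^j_I\|_1-\|\theta^j_I\|_1/M\big|\le4\sqrt d\,X\tau,\qquad\|x^j-x^1\|\le\Gamma\tau .$$
Because $\|x_I^j\|_1\ge\tau$ and $\|\theta_I^j\|_1/M\ge\tau/\sqrt d$, the ratio
$$\rho^j_I=M\|x^j_I\|_1/\|\theta^j_I\|_1$$
lies in $[1/\Gamma,\Gamma]$. This is the purpose of the floor $\tau$: regret mass stays comparable to smoothed reach at every information set.

By Lemma 1(c) and $\langle e_I^j,\theta_I^j\rangle=0$,
$$M\langle\ell^\circ,x^j-x^{j+1}\rangle=M\langle r^j-e^j,x^{j+1}\rangle=\sum_I\rho_I^{j+1}\left(\frac{N^j_I}{\omega_j}-\langle e^j_I,\Delta^j_I\rangle\right).$$
By (12), $\langle e^j_I,\Delta^j_I\rangle\le\Omega\|e^j_I\|^2/2+N^j_I/(2\Omega)$. So for $j\le t$,
$$M\langle\ell^\circ,x^j-x^{j+1}\rangle\ge\frac{N^j}{2\Omega\Gamma}-\frac{\Omega\Gamma}2\|e^j\|^2 .$$

The left side telescopes. By Lemma 1(c) at $\sigma^1$,
$$\langle\ell^\circ,x^1-x^{t+1}\rangle\le\big(\|\tilde r(\sigma^1)\|+\|\ell(q^1)-\ell^\circ\|\big)\|x^1-x^{t+1}\|\le2\Lambda\Gamma\tau^2 .$$
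Summing over $j$ and using the preliminary bound on $S_t$,
$$\sum_{j\le t}N^j\le4\Omega\Gamma^2M\Lambda\tau^2+\Omega^2\Gamma^2d^2\Lambda^2S_t\le\frac{125\,d^8\Omega^2\Lambda^2}{\mu}X^2M\tau^2\le\frac{X^2M^2\tau^2}8 .$$

Substituting into (14) gives
$$X_{t+1}^2+\frac{2\mu S_t}{M\tau^2}\le d^4+\frac{X^2}4\le\frac{X^2}2 .$$
Thus $X_{t+1}<X$, which forces $X=2d^2$. Then $S_t\le d^4M\tau^2/\mu$. This closes the induction and proves (5). We have also shown that, for all $t$,
$$\sum_{j\le t}\|\Delta^j\|^2\le d^4M^2\tau^2,\qquad\|\theta^{t+1}-\theta^1\|\le3d^2M\tau. \tag{15}$$

**Step 3: proof of (6).** Let $Y=M\tau\sqrt t$. By (5), the Cauchy–Schwarz inequality and $M\ge M_0$, the sum of $d\Lambda\|q^j-q^\circ\|$ over any $t$ indices is at most $Y/(d\Omega)$.

By Lemma 1(b),
$$0\le V_{\sigma^j}[s](I)=V_{\sigma^\circ}[r^j-e^j](I).$$
Multiply by $\omega_j\ge1$ and sum. Lemma 1(a), (13) and (15) give
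$$\sum_{j\le t}V_{\sigma^j}[s](I)\le\|\theta^{t+1}-\theta^1\|_1+\Omega\sum_{j\le t}\|e^j\|_1\le4d^{5/2}Y .$$

Suppose that $\sigma^{j+1}(I,a)>0$. By Step 1, $r^j(Ia)\ge-\|\Delta^j\|$. On the other hand, $r^j=r_{\sigma^j}[s]+e^j$ and $s\ge0$ give
$$r^j(Ia)\le V_{\sigma^j}[s](I)-s(Ia)+\|e^j\|.$$
Hence
$$b(\sigma^{j+1})\le\sum_IV_{\sigma^j}[s](I)+\|e^j\|+\|\Delta^j\|.$$
Summing over $j\le t$ and using (15),
$$\sum_{j\le t}b(\sigma^{j+1})\le(4d^{7/2}+1+d^2)Y\le5d^{7/2}Y .$$
Lemma 13 now gives $\sum_{j=2}^{t+1}\|\tilde r(\sigma^j)\|\le5d^5Y+Y\le6d^5Y$. ∎

## Appendix C. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Write the strategies as $(\frac12+x,\frac12-x)$ and $(\frac12+y,\frac12-y)$, and encode the profile as $z=x+\mathrm iy$. The payoff is $2\mu hxy$ and the NE is $z=0$. The exploitability is $\mu h(|x|+|y|)\ge\mu h|z|$. The initial point is $z_0=\frac12$.

For a reference with $|z^r|\le\frac12$, the stationarity conditions are $x-x^r=hy$ and $y-y^r=-hx$. Their solution $z=z^r/(1+\mathrm ih)$ has modulus at most $\frac12$. It is therefore feasible, and it is the saddle point.

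In case (a), $|z_n|=\frac12(1+h^2)^{-n/2}\ge\frac12e^{-1/2}\ge\frac14$.

In case (b), each saddle point satisfies $|z-z^r|=h|z|\le h/2$. Convexity and induction give $|z_n-z_0|\le nh/2\le\frac14$, so again $|z_n|\ge\frac14$. ∎

**Proof of Proposition 5.** Player 1 chooses Out, with payoff $0$, or In. After In, the players play matching pennies with payoffs $\pm1$, and player 1 wins on a match. In the initial state, player 1 plays Out and would play tails at the second information set $J$. Player 2 plays heads with probability $(1+\varepsilon)/2$. Set $\theta_I=m\sigma_I$ everywhere. The exploitability is $\varepsilon$.

Let $x$ be the probability of heads at $J$. While $x\le\frac12$, the action In has value $\varepsilon(2x-1)\le0$, so it gains no positive regret. Player 2 has zero counterfactual losses, and the RT-terms outside $J$ vanish. Only $\theta_J$ changes, so the sequence-form profile stays fixed.

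Let $f$ be the transformed loss of tails minus that of heads at $J$. The regrets of heads and tails are $(1-x)f$ and $-xf$. We claim that $f\in[0,2\varepsilon]$ while $x\le\frac12$. For the sequence-form term, $f=2\varepsilon$.

For the local term, $f=2\varepsilon-2\mu(x-x^r)$, which equals $2\varepsilon$ after a reset. If $f\in[0,2\varepsilon]$, then $\|\theta_J\|_1$ does not decrease. No clipping occurs, because $xf\le\varepsilon\le m/2$. The probability $x$ increases by
$$f\,\frac{x^2+(1-x)^2}{\|\theta_J^{\rm new}\|_1}\in[0,f/m].$$
Since $m\ge2\mu$, the next value of $f$ lies in $[0,f]$ unless the reference is reset. This proves the claim.

The difference $\theta_J(\text{tails})-\theta_J(\text{heads})$ starts at $m$ and falls by $f\le2\varepsilon$ per iteration. So $x\le\frac12$ for at least $m/(2\varepsilon)$ iterations. ∎

## Appendix D. Proof of Lemma 6

Each $\zeta_k$ is a residual of $q_k$ by Lemma 2(b). Put
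$$y_k=q_k-q_0,\qquad z_k=k\zeta_k/\mu,\qquad u_k=(k+1)(q_k^r-q_{k+1}).$$
By (7), $(k+1)y_{k+1}=ky_k-u_k$. Equivalently,
$$k(y_{k+1}-y_k)=-y_{k+1}-u_k,\qquad(k+1)(y_{k+1}-y_k)=-y_k-u_k .$$
Multiply $\langle\zeta_{k+1}-\zeta_k,y_{k+1}-y_k\rangle\ge0$ by $k(k+1)/\mu$ and use these identities:
$$\langle z_{k+1},y_{k+1}+u_k\rangle\le\langle z_k,y_k+u_k\rangle .$$
For $\Phi_k=\langle z_k,y_k\rangle+\frac12\|z_k\|^2$, this reads
$$\Phi_{k+1}-\Phi_k\le\tfrac12\|u_k-z_{k+1}\|^2-\tfrac12\|u_k-z_k\|^2 .$$

Let $\sigma$ be the profile that ends the SCCP. By (9), $u_k-z_{k+1}=(k+1)\tilde r(\sigma)/\mu$. By (7), $u_k-z_k=(k+1)(\hat q_k-q_{k+1})$. Test (8) therefore says that
$$\|u_k-z_{k+1}\|\le\tfrac12\|u_k-z_k\|. \tag{16}$$
Hence $\Phi_k\le\Phi_0=0$, that is,
$$\tfrac12\|z_k\|^2\le\langle z_k,q_0-q_k\rangle. \tag{17}$$

Let $q^*$ be the NE nearest to $q_0$. By (2), $\langle z_k,q_k-q^*\rangle\ge0$. So the right side of (17) is at most $\|z_k\|D$, and $\|\zeta_k\|\le2\mu D/k$.

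Next let $Z_k=\max_{1\le j\le k}\|\zeta_j\|$. By (16),
$$\|u_k\|\le2\|z_{k+1}\|+\|z_k\|\le3(k+1)Z_{k+1}/\mu .$$
Thus $\|y_{k+1}\|\le\|y_k\|+3Z_{k+1}/\mu$, and $\|y_k\|\le3kZ_k/\mu$.

By (2) applied to $q_k$ and $q_0$, the right side of (17) is at most $k\eta\|y_k\|/\mu$. It follows that $\|\zeta_k\|^2\le6\eta Z_k$ for every $k\ge1$. Hence $Z_k\le6\eta$ and $\mu\|y_k\|\le18k\eta$. In particular,
$$\mu\|q_k^r-q_k\|=\mu\|y_k\|/(k+1)\le18\eta .$$

Finally, $\mu(q_k^r-q_k^\circ)$ is a residual of $q_k^\circ$. Applying (2) to $q_k^\circ$ and $q_k$ gives
$$\mu\|q_k^\circ-q_k\|\le\|\mu(q_k^r-q_k)-\zeta_k\|\le24\eta .$$
The triangle inequality yields $\mu\|q_k^\circ-q_k^r\|\le42\eta$ and $\mu\|q_k^\circ-\hat q_k\|\le48\eta$. ∎

## Appendix E. Proof of Lemma 7

Let $\delta=\|\hat q-q^\circ\|$ and $h=\ell(\hat q)-\ell^\circ$, so that $\|h\|_1\le\sqrt d\,\Lambda\delta$. The losses $\ell(\hat q)$ and $s+h$ differ by a potential vector. By Lemma 1(b), they lead to the same choices in WarmStart. Write $v=v_\sigma[s+h]$ and $V=V_\sigma[s+h]$.

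Let $n(I)$ be the number of information sets in the subtree of $I$, including $I$. Let $H(I)$ be the sum of $|h|$ over their sequences. We show from the leaves up that
$$v(Ia)\le H(I)+n(I)\mu\delta\qquad\text{whenever }s(Ia)=0\text{ or }\sigma(I,a)>0. \tag{18}$$
Note that (18) implies the same bound for $V(I)$.

If $s(Ia)=0$, the induction hypothesis at the children gives $v(Ia)\le H(I)+(n(I)-1)\mu\delta$. Such an action exists, so $\min_{a'}v(Ia')$ satisfies this bound too.

If $\sigma(I,a)>0$ and $s(Ia)>0$, then $q^\circ(Ia)=0$, so $\hat q(Ia)\le\delta$. The action was either kept or chosen as a minimizer. In both cases $v(Ia)\le\min_{a'}v(Ia')+\mu\delta$. This proves (18).

Since $s\ge0$, every action satisfies $v(Ia)\ge s(Ia)-\|h\|_1$. Combine this with (18) and $2\|h\|_1+d\mu\delta\le3d\Lambda\delta$ to get
$$b(\sigma)\le3d\Lambda\delta,\qquad v(Ia)-\min_{a'}v(Ia')\le3d\Lambda\delta\quad\text{if }s(Ia)=0. \tag{19}$$

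Let $u$ equal $\hat q$ on the kept actions and $0$ elsewhere. Then $u\ge0$ and $u_I=\|u_I\|_1\sigma_I$. On a kept action, $|u(Ia)-q^\circ(Ia)|\le\delta$.

An action that is not kept and has $q^\circ(Ia)>0$ satisfies $s(Ia)=0$. By (19) and the rule for keeping actions, $\hat q(Ia)\le3d\nu\delta$, so $q^\circ(Ia)\le4d\nu\delta$.

Thus $\|u-q^\circ\|\le4d^{3/2}\nu\delta$, and Lemma 12 gives $\|q(\sigma)-q^\circ\|\le8d^{5/2}\nu\delta$. By Lemma 13 and (19),
$$\|\tilde r(\sigma)\|\le3d^{5/2}\Lambda\delta+8d^{7/2}\Lambda\nu\delta\le11d^4\nu^2\mu\delta .$$
∎
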